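# Oracle Sparsity of Truncated Hinge Loss Support Vector Machines

Claude

*Autonomous unpublished manuscript*

With a convex loss, label noise turns a fixed fraction of the training sample into support vectors (SVs). Truncating the hinge loss was proposed as a remedy, on numerical evidence. We prove that the remedy works at every nontrivial local minimizer. Suppose that arbitrary labels are flipped independently with probabilities at most $\eta<1/2$, and that the loss is truncated at $-1$. Then the number of SVs is either polylogarithmic in the sample size $n$, or at most $2/(1-2\eta)$ times that of the standard support vector machine trained on the *unflipped* labels. This holds for Gaussian and polynomial kernels with a fixed tuning parameter. After a small random perturbation of the margins, it holds for every kernel and every design, for tuning parameters up to about $n^{-1/3}$. This exponent and the dependence on $\eta$ are sharp, and the bound fails at every other truncation location. For the Gaussian kernel we also show that the difference convex algorithm is Bayes consistent and find the limit of its fraction of SVs. For regular decision boundaries we find the exact order of their number.

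KEY WORDS: Classification; d.c. algorithm; Label noise; Local minimizer; Oracle inequality; Support vectors.

## 1. INTRODUCTION

A support vector machine (SVM) is determined by part of its training sample, the support vectors (SVs), and their number governs the cost of prediction. Label noise makes this number large. Steinwart (2003) proved that with a convex loss, a universal kernel, and slowly vanishing regularization, the fraction of SVs is asymptotically at least the Bayes risk $R^*$. For the hinge loss and the Gaussian kernel, it typically tends to $2R^*$ (Steinwart 2004; see also Bartlett and Tewari 2007).

Collobert, Sinz, Weston, and Bottou (2006) and Wu and Liu (2007) proposed truncating the hinge loss at a location $s\le0$, extending the $\psi$-learning of Shen, Tseng, Zhang, and Wong (2003). In their experiments the resulting robust SVM (RSVM) used far fewer SVs. Wu and Liu recommended $s=-1$ for two classes. Two questions remained:

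- How many SVs does the RSVM have? Truncation discards badly misclassified points, but nothing obvious prevents a fixed fraction of the sample from staying inside the margin.
- What holds for the solution that is actually computed? The problem is nonconvex, and the difference convex (d.c.) algorithm finds only a stationary point.

We answer both by comparison with an oracle that sees the labels before they are corrupted and trains a standard SVM on them. Let $N_0$ be the oracle's number of SVs, and let each label be flipped with probability at most $\eta<1/2$. For $s=-1$ we show that, with high probability, the number $N$ of SVs of *every* nontrivial stationary point satisfies
$$
N\le\max\Big\{\frac{2N_0}{1-2\eta},\ \operatorname{polylog}n\Big\}.
$$
Nothing is assumed about the clean labels, and the flip probabilities may vary from point to point. The recommended value $s=-1$ is the only truncation location with this property.

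Earlier theory addresses different questions. Shen et al. (2003) and Brooks (2011) studied the risk of global minimizers. Wang, Shao, and Xiu (2020) and Zhang, Xiu, and Qi (2026) studied deterministic optimality conditions for local solutions. Sparse classifiers can also be obtained by editing the sample (Bakır, Bottou, and Weston 2005) or by approximating a fitted SVM (Cotter, Shalev-Shwartz, and Srebro 2013). We know of no earlier proof that the RSVM itself has $o(n)$ SVs on noisy data.

Our proof builds on three known ideas. The symmetry of the loss truncated at $-1$ gives noise tolerance to its global risk minimizer (Ghosh, Manwani, and Sastry 2015). Diakonikolas, Kontonis, Tzamos, and Zarifis (2020) used the same symmetry to locate stationary points of the population risk for homogeneous halfspaces. Playing the norm of a solution against its inner product with a good classifier is the perceptron argument of Novikoff (1962).

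Section 2 defines the problem and states the oracle inequalities. Section 3 treats the d.c. algorithm and multicategory problems. Section 4 gives examples showing that the results are sharp, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. METHODOLOGY

Let $K$ be a kernel on a set $\mathcal X$ with $K(x,x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. Decision functions have the form $f=h+b$ with $h\in\mathcal H$ and $b\in\mathbb R$.

The design $x_1,\dots,x_n$, $n\ge3$, and the clean labels $z_i\in\{\pm1\}$ are fixed. The observed labels $y_i\in\{\pm1\}$ are independent, and we write
$$
\sigma_i=z_iE y_i=1-2P(y_i\ne z_i)\ge0 .
$$
An iid sample of $(X,Y)$ is covered by conditioning on the inputs. With $p(x)=P(Y=1\mid X=x)$, the clean label is then the Bayes label $z(x)=\operatorname{sign}(2p(x)-1)$, and $\sigma_i=|2p(x_i)-1|$.

### 2.1 The Oracle Support Vector Machine

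Let $H_1(u)=(1-u)_+$ and $C>0$. The oracle SVM $g=h_g+b_g$ minimizes
$$
\tfrac12\|h\|^2+C\sum_{i=1}^nH_1(z_if(x_i)). \tag{1}
$$
Its optimality conditions give $h_g=C\sum_i a_i^0z_iK(x_i,\cdot)$, with $a_i^0\in[0,1]$ and $\sum_i a_i^0z_i=0$. They also give
$$
N_0:=\sum_i a_i^0=\frac{\|h_g\|^2}{C}+\sum_iH_1(z_ig(x_i)). \tag{2}
$$
From now on $N_0$ denotes this weighted count. It is at most the number of SVs of the oracle, so using it strengthens our upper bounds. It is also at most $2/C$ times the minimum of (1).

### 2.2 Stationary Points of the Truncated Problem

Let $T_s(u)=H_1(u)-(s-u)_+$. The RSVM objective, with the same $C$, is
$$
\Phi(f)=\tfrac12\|h\|^2+C\sum_{i=1}^nT_s(y_if(x_i)).
$$
We call $f$ *stationary* if there are $a_i\in[0,1]$ such that
$$
h=C\sum_i a_iy_iK(x_i,\cdot),\qquad \sum_i a_iy_i=0,\qquad
a_i=\begin{cases}1,& s<y_if(x_i)<1,\\ 0,& y_if(x_i)\notin[s,1].\end{cases} \tag{3}
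$$
The number of SVs is $N=\#\{i:a_i>0\}$. Our results hold for every choice of the $a_i$. In problems without an intercept, we set $b=b_g=0$ and drop the two sum-to-zero constraints.

Every local minimizer is stationary. To see this, consider the convex function
$$
U_f(f')=\tfrac12\|h'\|^2+C\sum_i\Big[H_1(y_if'(x_i))-1\{y_if(x_i)<s\}\,(s-y_if'(x_i))\Big].
$$
It majorizes $\Phi$ and agrees with it at $f$. A local minimizer $f$ of $\Phi$ therefore minimizes $U_f$, and the optimality conditions for $U_f$ imply (3).

We call $f$ *nontrivial* if $\min_i f(x_i)\le0\le\max_i f(x_i)$. This excludes only functions that give the whole sample the same label.

### 2.3 Theoretical Properties

In this section $s=-1$. The key feature of this choice is that membership in the band $B=\{i:|f(x_i)|<1\}$, on which $a_i=1$, does not involve the label.

The idea of the proof is as follows. Take inner products of (3) with $h$ and with $h_g$, ignore points with $|f(x_i)|=1$, and replace each $y_i$ by its mean. With $S=\sum_B\sigma_i$, this gives
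$$
\|h\|^2\le CS,\qquad S\le \|h\|\|h_g\|/C+\sum_iH_1(z_ig(x_i)).
$$
Together with (2), these inequalities imply $S\le\frac43N_0$. A proof must also handle the dependence of $B$ on the labels and the points at the edge of the band. The following quantity controls both.

**Definition 1.** Let $\mathcal F$ be the set of nontrivial $f$ with $\|h\|^2\le Cn$. The design has *complexity at most* $\Lambda\ge1$ if, for some $\zeta\in(0,1/n]$:

(i) the vectors $(f(x_1),\dots,f(x_n))$, $f\in\mathcal F$, have a $\zeta$-cover in the maximum norm of size at most $e^\Lambda$;

(ii) for each $f\in\mathcal F$, at most $\Lambda$ indices satisfy $\big||f(x_i)|-1\big|\le2\zeta$.

**Theorem 1.** Suppose that $\sigma_i\ge\sigma>0$ for all $i$ and that the design has complexity at most $\Lambda$. With probability at least $1-2e^{-\Lambda}$, every nontrivial stationary point satisfies
$$
N\le\max\Big\{\frac{2N_0}{\sigma},\ \frac{c(\Lambda+C\Lambda^2)}{\sigma^3}\Big\},
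$$
where $c$ is an absolute constant.

For the usual kernels, $\Lambda$ is small.

**Proposition 1.** Let the $x_i$ be iid in $\mathbb R^d$ and let $C\le n$. Each of the following holds with probability at least $1-1/n$.

a. If $K$ is a Gaussian or polynomial kernel, $\mathcal X$ is compact, and $X$ has a bounded density, then one can take $\Lambda=c(\log n)^{2d+2}$, with $c$ independent of $n$.

b. If $K$ is the linear kernel, $\mathcal X$ is the unit ball, and every one-dimensional projection of $X$ has density at most $n$, then one can take $\Lambda=cd\log n$, with $c$ absolute.

Thus, in case (a), with $C$ fixed and $|2p-1|\ge\sigma$, all nontrivial stationary points have
$$
N\le\max\{2N_0/\sigma,\ c(\log n)^{4d+4}\}
$$
with probability at least $1-3/n$, whatever the shape of the Bayes boundary. For example, suppose that the kernel is Gaussian and the two Bayes regions are a positive distance apart. Some fixed element of $\mathcal H$ then separates them with margin 1, so $N_0=O(1)$ and $N$ is polylogarithmic.

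A small modification removes all assumptions on the kernel and the design. Give observation $i$ its own margin
$$
t_i=1+\frac{E_i}{20\log n},
$$
where the $E_i$ are standard exponential variables, independent of each other and of the labels. Replace its loss by $(t_i-u)_+-(-t_i-u)_+$. We call the result the *perturbed RSVM*. Its stationary points are defined by (3), with $[s,1]$ replaced by $[-t_i,t_i]$. We take it without an intercept; a penalized intercept can be included in the kernel. The oracle keeps unit margins.

**Theorem 2.** Suppose that $\sigma_i\ge\sigma>0$ for all $i$. For every design, with probability at least $1-2/n$, every stationary point of the perturbed RSVM satisfies the following.

a. For every kernel, if $C\le c_1\sigma^3n^{-1/3}(\log n)^{-2}$, then
$$
N\le\max\{2N_0/\sigma,\ c_2\sigma^{-4}(\log n)^3\}.
$$
Here $c_1,c_2>0$ are absolute constants.

b. Suppose that for every $\epsilon>0$ the unit ball of $\mathcal H$ has an $\epsilon$-cover in the supremum norm of log-cardinality at most $A\epsilon^{-\alpha}$, where $0<\alpha<1$. Then
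$$
N\le\max\{2N_0/\sigma,\ c(\log n)^{2/(1-\alpha)}\},
$$
where $c$ depends only on $A,\alpha,C$, and $\sigma$.

Part (b) covers fixed $C$ for Sobolev kernels of order greater than $d$ on $[0,1]^d$.

## 3. ALGORITHMS

### 3.1 The d.c. Algorithm

We study the procedure of Wu and Liu (2007), with unit margins and a free intercept, started from the SVM.

*Algorithm 1.*

1. Let $f$ be the standard SVM for the observed labels.
2. If $f$ minimizes $U_f$, stop. Otherwise replace $f$ by a minimizer of $U_f$ and repeat this step.

The value $\min U_f$ depends only on the set of truncated indices, and it decreases strictly over the nonfinal iterates. Hence the algorithm stops, and its output is stationary.

For $s=-1$, we have $T_{-1}(yf)=H_1(y\bar f)$, where $\bar f$ is $f$ clipped to $[-1,1]$. By descent, the output has $\frac12\|h\|^2+C\sum_iH_1(y_i\bar f(x_i))$ at most the optimal SVM value. This is the inequality on which risk bounds for clipped SVMs rest (Steinwart and Christmann 2008, chap. 7).

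### 3.2 Nonlinear Learning

In this section the sample is iid, the kernel is Gaussian, $C$ is fixed, and $X$ has a bounded density on a compact set $\mathcal X\subset\mathbb R^d$. The noise need not be bounded away from $1/2$.

**Theorem 3.** Suppose that $P(p(X)=1/2)=0$ and that both Bayes labels have positive probability. For every $s\le0$, the misclassification probability of the output of Algorithm 1 tends to $R^*$ in probability, and
$$
\frac Nn\ \xrightarrow{P}\ \begin{cases}2R^*,& s<-1,\\ 0,&-1\le s\le0.\end{cases}
$$
For $s=-1$, the convergence $N/n\to0$ is uniform over all nontrivial stationary points.

Thus truncating below $-1$ gives no first-order gain in sparsity. At $s=-1$, the exact growth rate depends on how the noise behaves near the boundary.

**Theorem 4.** Let $s=-1$, let $\mathcal X$ be a convex body, and let the density also be bounded away from zero on $\mathcal X$. Suppose that some $g_0\in\mathcal H$ has the sign of $2p-1$ and satisfies
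$$
P(|g_0(X)|\le r)=O(r),\qquad |2p-1|\asymp|g_0|^\nu\quad\text{a.s.},
$$
for some $\nu\in[0,1]$. Fix $c_0>0$. With probability tending to 1, every nontrivial stationary point has $N=O(n^{(2+\nu)/(3+\nu)})$, and those with $\min\{P(f(X)>0),P(f(X)<0)\}\ge c_0$ have
$$
N\asymp n^{(2+\nu)/(3+\nu)}.
$$

If both Bayes labels have positive probability, Theorem 3 shows that the two-sided bound applies to the output of Algorithm 1.

The space $\mathcal H$ contains every polynomial multiplied by $K(0,\cdot)$. Theorem 4 therefore covers every boundary defined by a polynomial whose gradient does not vanish on it. Random label flips, as in the simulations of Wu and Liu, give $\nu=0$ and $N\asymp n^{2/3}$. If $p$ crosses $1/2$ linearly, as in a logistic model, then $\nu=1$ and $N\asymp n^{3/4}$.

### 3.3 Multicategory Learning

The proofs of Theorems 1 and 2 use only that the $y_i$ are independent, $|y_i|\le1$, and $z_iEy_i\ge\sigma$. They therefore apply to weighted problems, with $y_i$ in (3) standing for the label times its weight.

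Suppose that there are $k$ classes. With probability $\eta_i\le\eta<(k-1)/k$, label $i$ is replaced by a uniformly chosen other label. For class $j$, train a one-versus-rest RSVM with $y_i=1$ if the observed label is $j$, and $y_i=-1/(k-1)$ otherwise. Then $Ey_i$ has the sign of the clean one-versus-rest label, and
$$
|Ey_i|\ge\sigma:=\frac{1}{k-1}\Big(1-\frac{k\eta}{k-1}\Big).
$$
Both theorems thus hold for each of the $k$ machines, with the clean one-versus-rest SVM as oracle. No dominating class is required.

## 4. EXAMPLES

### 4.1 Linear Learning Examples

Linear examples show that the truncation location, the exponent $1/3$, and the factor $1/\sigma$ are all forced.

**Theorem 5.** Let every label be flipped with the same fixed probability $\eta\in(0,1/2)$, and put $\sigma=1-2\eta$. In each case below, there are designs and clean labels for the linear kernel such that the conclusion holds with probability tending to 1.

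a. Fix $C>0$ and $s\le0$ with $s\ne-1$. The design has complexity $O(\log n)$ and $N_0=O(1)$, but the RSVM has a nontrivial local minimizer with $N\ge\eta n/3$.

b. Let $C\le1$ and $Cn^{1/3}\to\infty$. Then $N_0=o(n)$, but the perturbed RSVM has a local minimizer with $N=n-o(n)$.

c. Let $C=n^{-1/2}$. Then $N_0=n^{1/2}$, and every stationary point of the perturbed RSVM has $N\ge(1-o(1))N_0/\sigma$.

### 4.2 A Nonlinear Learning Example

The perturbation in Theorem 2 is needed even for continuous designs. Let $X$ be uniform on $[0,1]$, let $z(x)=\operatorname{sign}(x-1/2)$, and flip labels at rate $\eta$. Take $K(x,x')=e^{-|x-x'|}$, no intercept, and $C=n^{-3/4}$. Since $\mathcal H$ is dense in $L^1$ and $Cn\to\infty$, we have $N_0=o_P(n)$.

Here $\|h\|^2=\frac12\int_{\mathbb R}(h^2+h'^2)$. Clipping to $[-1,1]$ increases neither this norm nor the hinge loss, so the unique SVM solution satisfies $|f|\le1$. With $s=-1$, no point is truncated and Algorithm 1 stops at the SVM. By the lower bound of Steinwart (2003), it has at least $(\eta-o_P(1))n$ SVs.

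## 5. DISCUSSION

For the standard SVM, the number of SVs reflects the amount of label noise. For the RSVM with $s=-1$, it is controlled by the difficulty of the noise-free problem. This guarantee does not require global optimization, so it applies to any solver that reaches a nontrivial stationary point.

A sparse stationary point need not be accurate, and our consistency result concerns the algorithm started from the SVM. We have not optimized the logarithmic terms, and those in Proposition 1(a) grow quickly with the dimension. Our multicategory result uses one-versus-rest machines. The joint formulation of Wu and Liu, based on the generalized functional margin, is not covered.

## APPENDIX: PROOFS

### Two Lemmas

In both lemmas, the loss of observation $i$ has margin $t_i\in[1,1.1]$ and is truncated at $-t_i$. The RSVM with $s=-1$ has $t_i=1$.

**Lemma A.1.** Fix the $t_i$, a decision function $g=h_g+b_g$, a vector $u\in\mathbb R^n$, and numbers $\zeta>0$ and $\Lambda\ge1$, none depending on the observed labels. Put $g_i=g(x_i)$ and
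$$
B=\{i:|u_i|<t_i-\zeta\},\qquad I=\{i:\big||u_i|-t_i\big|\le\zeta\},\qquad S=\sum_B\sigma_i .
$$
With probability at least $1-2e^{-2\Lambda}$, every stationary $f$ with $\max_i|f(x_i)-u_i|\le\zeta$ satisfies $N\le|B|+|I|$ and
$$
\|h\|^2/C\le1.1\Big(S+2\sqrt{\Lambda|B|}+|I|\Big)+\zeta|B|, \tag{A.1}
$$
$$
\sum_B\sigma_iz_ig_i\le\frac{\|h\|\|h_g\|}{C}+2\Big(\Lambda\sum_Bg_i^2\Big)^{1/2}+\sum_I|g_i|. \tag{A.2}
$$

*Proof.* We have $a_i=1$ on $B$ and $a_i=0$ outside $B\cup I$. Taking inner products in (3) gives
$$
\frac{\|h\|^2}{C}=\sum_i a_iy_if(x_i),\qquad \frac{\langle h,h_g\rangle}{C}=\sum_i a_iy_ig_i. \tag{A.3}
$$
Intercepts, if present, cancel because $\sum_i a_iy_i=0$. The first sum is at most $\sum_By_iu_i+\zeta|B|+1.1|I|$. The second is at least $\sum_By_ig_i-\sum_I|g_i|$.

For fixed numbers $c_i$, Hoeffding's inequality gives
$$
\sum_Bc_i(y_i-\sigma_iz_i)\le2\Big(\Lambda\sum_Bc_i^2\Big)^{1/2}
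$$
with probability at least $1-e^{-2\Lambda}$. Apply this with $c_i=u_i$ and with $c_i=-g_i$. ∎

The identities (A.3) hold for every truncation location. The first also shows that
$$
\|h\|^2\le CN\max_it_i. \tag{A.4}
$$

Now let $g$ be the oracle SVM, and put $G=1+2\sqrt{CN_0}$. We may assume that $\max_i|g_i|\le G$. Indeed, $|h_g|\le\|h_g\|\le\sqrt{CN_0}$ by (2). If there is an intercept and $N_0>0$, then both classes contain a point with $z_ig_i\le1$, so $|b_g|\le1+\|h_g\|$. If $N_0=0$, all clean labels agree and we take $g=z_1$.

**Lemma A.2.** Let $g$ be the oracle SVM, let $\sigma_i\ge\sigma>0$, and put $\kappa=\sigma/100$. Suppose that the conclusions of Lemma A.1 hold and that
$$
\zeta|B|\le\kappa|B|+\Lambda,\qquad |I|\le\kappa|B|+2\Lambda,\qquad \sum_I|g_i|\le\kappa\sum_B|g_i|+2\Lambda G. \tag{A.5}
$$
Then either $N\le2N_0/\sigma$ or
$$
N\le1600\,\sigma^{-2}\Lambda\big(1+\sqrt{2\sigma CN}\big). \tag{A.6}
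$$

*Proof.* Put
$$
\xi_i=H_1(z_ig_i),\qquad v_i=\max(1,z_ig_i),\qquad \Xi=\sum_i\xi_i,\qquad W=\sum_B\sigma_iv_i .
$$
Since $z_ig_i=v_i-\xi_i$, we have
$$
W\ge S\ge\sigma|B|,\qquad \sum_B|g_i|\le W/\sigma+\Xi,\qquad \sum_B\sigma_iz_ig_i\ge W-\Xi .
$$
Using (A.5) and $2\sqrt{\Lambda|B|}\le\kappa|B|+\Lambda/\kappa$ in (A.1) gives
$$
\|h\|^2/C\le1.14\,W+2\Lambda/\kappa .
$$
In (A.2), use (A.5) together with
$$
\|h\|\|h_g\|\le\|h_g\|^2+\tfrac14\|h\|^2,\qquad
2\Big(\Lambda\sum_Bg_i^2\Big)^{1/2}\le\kappa\sum_B|g_i|+\frac{\Lambda G}{\kappa}.
$$
This gives
$$
W-\Xi\le\|h_g\|^2/C+0.285\,W+0.02(W+\Xi)+2.5\,\Lambda G/\kappa .
$$
By (2), it follows that $0.695\,W\le1.02N_0+250\Lambda G/\sigma$. Hence
$$
N\le1.01\,W/\sigma+2\Lambda\le1.5N_0/\sigma+400\Lambda G/\sigma^2 .
$$
If $N>2N_0/\sigma$, the first term on the right is less than $3N/4$, and $G\le1+\sqrt{2\sigma CN}$. This proves (A.6). ∎

### Proof of Theorem 1

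Apply Lemma A.1 to every $u$ in the cover from Definition 1. The total failure probability is at most $2e^{-\Lambda}$.

By (A.4), a nontrivial stationary point belongs to $\mathcal F$, so it is within $\zeta$ of some such $u$. Condition (ii) gives $|I|\le\Lambda$, and $\zeta|B|\le1$. Thus (A.5) holds, and Lemma A.2 applies. Inequality (A.6) implies that $N\le3200\Lambda/\sigma^2$ or $N\le2\cdot3200^2\,C\Lambda^2/\sigma^3$. ∎

### Proof of Proposition 1

Let $\mathcal G$ consist of the functions with $\|h\|\le n$ and $\min_{\mathcal X}f\le0\le\max_{\mathcal X}f$. This class contains $\mathcal F$, and its members have $|b|\le n$. We find $\zeta\le1/n$ and $\Lambda_0$ such that
$$
\sup_{f\in\mathcal G}P\big(\big||f(X)|-1\big|\le3\zeta\big)\le1/n \tag{A.7}
$$
and $\mathcal G$ has a $\zeta$-cover in the supremum norm by at most $e^{\Lambda_0}$ of its own members.

This suffices. For each member of the cover, the number of sample points in the event in (A.7) is binomial with mean at most 1. It exceeds $x$ with probability at most $e^{2-x}$. A union bound then gives Definition 1 with $\Lambda=\Lambda_0+\log n+2$.

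*Part (a).* We may assume that $n$ is large. For these kernels, every $h\in\mathcal H$ extends to an entire function on $\mathbb C^d$, bounded on each bounded set by a constant times $\|h\|$ (for the Gaussian kernel, see Steinwart and Christmann 2008, sec. 4.4). We use a standard sublevel-set argument for analytic functions; compare Nazarov, Sodin, and Volberg (2003).

Choose $x_0\in\mathcal X$ with $f(x_0)\le0$. Let $D$ be the diameter of $\mathcal X$. For a real unit vector $\theta$, put
$$
\varphi(w)=f(x_0+Dw\theta)-1,\qquad w\in\mathbb C .
$$
Then $|\varphi(0)|\ge1$, and $|\varphi|\le M:=cn$ on $|w|\le4$. By Jensen's formula, $\varphi$ has $\ell\le\log_2M$ zeros $w_1,\dots,w_\ell$ in $|w|\le2$.

Put $\psi=\varphi/\prod_j(w-w_j)$. Then $|\psi(0)|\ge2^{-\ell}$, and the maximum principle gives $|\psi|\le M2^{-\ell}$ on $|w|\le4$. Thus $\log(M2^{-\ell}/|\psi|)$ is nonnegative and harmonic on $|w|<2$, and is at most $\log M$ at 0. By Harnack's inequality it is at most $3\log M$ on $|w|\le1$. Hence $|\psi|\ge M^{-3}$ there.

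Consequently, at every $w\in[0,1]$ at distance at least $n^{-2}$ from all the $w_j$,
$$
|\varphi(w)|\ge M^{-3}n^{-2\log_2M}=:4\zeta .
$$
Integrating in polar coordinates about $x_0$ shows that $\{|f-1|\le3\zeta\}\cap\mathcal X$ has volume $O(n^{-2}\log n)$. The same argument applies to $f+1$. This proves (A.7), with $\log(1/\zeta)=O(\log^2n)$.

For the cover, take $\rho$ with $\mathcal X\subset[-\rho,\rho]^d$. By Cauchy's estimates, the Taylor coefficients of $f$ of degree $j$ in the variable $x/\rho$ are $O(n2^{-j})$. Truncate at degree $O(\log^2n)$, and round each of the $O(\log^{2d}n)$ remaining coefficients to $O(\log^2n)$ bits. This gives a $\zeta/2$-cover, and hence a $\zeta$-cover by members of $\mathcal G$, with $\Lambda_0=O(\log^{2d+2}n)$.

*Part (b).* Write $f(x)=w'x+b$ and take $\zeta=1/(48n^2)$. If $\|w\|\le1/4$, then $|f|\le1/2$ on the ball. Otherwise the probability in (A.7) is at most $48\zeta n=1/n$. Covering the set of parameters $(w,b)$ gives $\Lambda_0=O(d\log n)$. ∎

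### Proof of Theorem 2

Put $\delta=1/(20\log n)$, $\kappa=\sigma/100$, and $\zeta=\kappa\delta/10$. With probability at least $1-1/n$, all $t_i$ are at most $1.1$.

For each integer $m\ge1$, let $\mathcal U_m$ be a smallest $\zeta$-cover in the maximum norm of the vectors $(h(x_i))_i$ with $\|h\|^2\le m$. Put $\Lambda_m=\log(8nm^2|\mathcal U_m|)$.

Fix $u\in\mathcal U_m$. The logarithm of the survival function of $t_i$ is $1/\delta$-Lipschitz, so
$$
P(i\in I)\le(e^{2\zeta/\delta}-1)P(i\in B)\le\tfrac\kappa4P(i\in B).
$$
For $w\in[0,1]$, it follows that
$$
E\exp\big(w1\{i\in I\}-\kappa w1\{i\in B\}\big)\le1+2wP(i\in I)-\tfrac{\kappa w}2P(i\in B)\le1 .
$$
By independence and Markov's inequality, for fixed $w_i\in[0,1]$,
$$
\sum_Iw_i\le\kappa\sum_Bw_i+2\Lambda_m
$$
with probability at least $1-e^{-2\Lambda_m}$. Taking $w_i=1$ and $w_i=|g_i|/G$ gives the last two inequalities of (A.5). The first holds because $\zeta\le\kappa$.

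Apply Lemma A.1 conditionally on the $t_i$, and take a union bound over $u$ and $m$. The additional failure probability is at most $\sum_m4|\mathcal U_m|e^{-2\Lambda_m}<1/n$. By (A.4) and Lemma A.2, every stationary point with $N>2N_0/\sigma$ then satisfies
$$
N\le c\,\sigma^{-2}\Lambda_m(1+\sqrt{CN})\qquad\text{for some }m\le1+1.1CN. \tag{A.8}
$$

*Part (a).* We bound the covers by the mistake-bound method of Zhang (2002). Given $\|h\|^2\le m$, start from $v=0$. While some $i$ has $|h(x_i)-v(x_i)|>\zeta$, add $\pm\zeta K(x_i,\cdot)$ to $v$, with the sign of the discrepancy. Each step lowers $\|h-v\|^2$ by at least $\zeta^2$, so there are at most $m/\zeta^2$ steps. Hence $|\mathcal U_m|\le(2n+1)^{m/\zeta^2}$ and $\Lambda_m\le cm\sigma^{-2}\log^3n$.

Now (A.8) gives
$$
N\le c\,\sigma^{-4}(\log n)^3\max\{1,CN\}^{3/2}.
$$
If $CN\le1$, this is the claim. If $CN>1$, it implies $C^3n\ge\sigma^8/(c^2\log^6n)$, which is impossible when $c_1$ is small enough.

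*Part (b).* Here $\Lambda_m\le cm^{\alpha/2}\log n$. Thus (A.8) gives $N\le c(1+N)^{(1+\alpha)/2}\log n$, and the claim follows. ∎

### Proof of Theorem 3

All limits are in probability. Put $q=\min(p,1-p)$, so that $R^*=Eq(X)$. We use three facts.

First, $\mathcal H$ is dense in $L^1(P_X)$.

Second, let $\omega$ be bounded, and let $\phi$ be Lipschitz and constant on each side of a bounded interval. Then sample averages of $\omega(X,Y)\phi(f(X))$ converge to their expectations uniformly over $\|h\|^2\le2Cn$ and $b\in\mathbb R$. Indeed, only $|b|\le\|h\|+O(1)$ matters, so Hoeffding's inequality and the Taylor cover above apply. Every iterate lies in this class, because its objective is at most $Cn$.

Third, with $\mu=\min(2,1-s)$,
$$
ET_s(Yf)-\mu R^*=E[(1-2q)T_s(zf)]+E\big[q\{T_s(f)+T_s(-f)-\mu\}\big]. \tag{A.9}
$$
Both integrands are nonnegative. For $s\le-1$, the expression in braces equals $\min\{(|f|-1)_+,|s|-1\}$.

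*Consistency.* Let $f^0=h^0+b^0$ be the initial SVM. Comparison with fixed functions close to $z$ in $L^1$ shows that its hinge objective is at most $Cn(2R^*+o(1))$. Since $T_{-1}\le H_1$, (A.9) with $s=-1$ gives $\|h^0\|^2=o(n)$ and $\bar f^0\to z$ in $L^1$.

It follows that $\Phi(f^0)\le Cn(\mu R^*+o(1))$. For $s<-1$ this uses $T_s\le H_1$. For $s\ge-1$ it uses $T_s(yf^0)=T_s(y\bar f^0)$.

By descent, (A.9) tends to 0 at the output $f$. Since $q<1/2$ almost surely, $P(zf<1-\epsilon)\to0$ for every $\epsilon>0$. This proves consistency. By the second fact, only $o(n)$ sample points have $z_if(x_i)<1-\epsilon$. In particular, $f$ is nontrivial with probability tending to 1.

*The count for $s\ne-1$.* There are $R^*n+o(n)$ flipped points, meaning points with $y_i\ne z_i$.

If $s>-1$, all but $o(n)$ of them have $y_if(x_i)<s$, and hence $a_i=0$. If $s<-1$, the second term of (A.9) shows that all but $o(n)$ of them have $y_if(x_i)$ within $\epsilon$ of $-1$, and hence $a_i=1$.

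For fixed $g\in\mathcal H$, (A.3) gives
$$
\Big|\sum_i a_iy_iz_i\Big|\le\frac{\|h\|\|g\|}{C}+\sum_i|g(x_i)-z_i|=nE|g-z|+o(n).
$$
By density, the left side is $o(n)$. The flipped and unflipped points therefore carry the same total weight up to $o(n)$, and
$$
\sum_i a_i=2R^*n\,1\{s<-1\}+o(n).
$$
A fractional $a_i$ requires $y_if(x_i)\in\{1,s\}$. The first value occurs $o(n)$ times by Proposition 1. The second occurs $o(n)$ times by the locations of the margins established above. Thus $N=\sum_i a_i+o(n)$.

*The count for $s=-1$.* Apply Lemma A.1 over the cover from Proposition 1, with a fixed $g\in\mathcal H$. For all nontrivial stationary points, (A.2) and (A.4) give
$$
S\le\sum_i|g_i-z_i|+O\big(\sqrt{\Lambda n}+\Lambda\big).
$$
By density, $S=o(n)$ uniformly. For every $r>0$,
$$
N\le\#\{i:\sigma_i<r\}+S/r+\Lambda .
$$
Divide by $n$, let $n\to\infty$, and then let $r\to0$. ∎

### Proof of Theorem 4

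Apply Lemma A.1 with $g=g_0$ over the cover from Proposition 1. Put
$$
r=n^{-1/(3+\nu)},\qquad \rho=1+r\|h\|,\qquad Z=\sum_B|g_i|^{1+\nu}.
$$
We have $|I|\le\Lambda\lesssim1/r$. With probability tending to 1, the number of points with $|g_i|\le r$ is $O(nr)=O(r^{-2-\nu})$.

Since $g_0$ is bounded and $\nu\le1$, we have $\sum_Bg_i^2\lesssim Z$. Then (A.2) gives $Z\lesssim\|h\|+\sqrt{\Lambda Z}+\Lambda$, so $Z\lesssim\rho/r$. Splitting $B$ according to whether $|g_i|\le r$ yields
$$
|B|\lesssim r^{-2-\nu}+Zr^{-1-\nu}\lesssim\rho r^{-2-\nu},\qquad S\lesssim r^{-2}+Z/r\lesssim\rho r^{-2}.
$$
Now (A.1) gives $\|h\|^2\lesssim\rho r^{-2}$, that is, $(\rho-1)^2\lesssim\rho$. Hence $\rho\lesssim1$, and
$$
\|h\|\lesssim1/r,\qquad N\lesssim nr=n^{(2+\nu)/(3+\nu)}.
$$

For the lower bound we use an inequality of Lovász and Simonovits (1993). If two measurable subsets of a convex body of diameter $D$ are at distance at least $\epsilon$, then the rest of the body has volume at least $\epsilon/D$ times the smaller of their volumes.

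The function $f$ is $O(1/r)$-Lipschitz, so the sets $\{f\ge1/2\}$ and $\{f\le-1/2\}$ are at distance $\gtrsim r$. Either $P(|f|<1/2)\ge c_0/2$, or both sets have probability at least $c_0/2$. In both cases, $P(|f|<1/2)\ge cr$.

Let $f'$ be a member of the supremum-norm cover within $\zeta\le1/4$ of $f$. Then $P(|f'|<3/4)\ge cr$. By Chernoff's inequality and a union bound, except with probability $e^{\Lambda-cnr/8}\to0$, every such member has at least $cnr/2$ sample points with $|f'|<3/4$. At these points $|f|<1$, so they are SVs. ∎

### Proof of Theorem 5

*Part (a).* Place half of the points, up to rounding, at $\gamma(1-j/n^2)$, $j=1,2,\dots$, and the rest at $-\gamma(1-j/n^2)$. Below, $n^{-1/2}\lesssim\gamma\le1$, so the spacing is at least $n^{-3}$ for large $n$.

Take $\zeta=n^{-5}$. An affine function within $2\zeta$ of 1 at two design points is positive on $[-1,1]$, and the analogous statement holds at $-1$. Covering the two parameters therefore gives complexity $O(\log n)$.

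Parametrize $f$ by $v_\pm=f(\pm\gamma)$, and put $V(v)=(1-\eta)T_s(v)+\eta T_s(-v)$. In both cases below, $\Phi/(Cn)$ converges in probability, uniformly on compact sets, to a function with a strict local minimum at $(v_+,v_-)=(1,-1)$. Hence $\Phi$ has local minimizers tending to that point, and they are nontrivial.

For $s<-1$, take $\gamma=1$ and $z_i=\operatorname{sign}x_i$. Then $N_0=O(1)$, and the limit is $\frac12V(v_+)+\frac12V(-v_-)$. The left and right slopes of $V$ at 1 are $-\sigma$ and $\eta$, so the minimum is strict. Every flipped point has margin close to $-1\in(s,1)$ and is an SV. Thus $N\ge(\eta-o(1))n$.

For $s>-1$, take $\gamma^2=2/(\eta Cn)$ and all $z_i=1$. Then $N_0=0$, and the limit is
$$
\frac{\eta}{16}(v_+-v_-)^2+\frac12V(v_+)+\frac12V(v_-).
$$
At $(1,-1)$, its left and right slopes in $v_+$ are $\eta/4-(1-\eta)/2<0$ and $\eta/4$. Those in $v_-$ are $-\eta/4$ and $\eta/4$. The nonsmooth part is separable, so the minimum is strict. By (A.4), $N\ge\|h\|^2/C=(\eta/2-o(1))n$.

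*Part (b).* We build switches, each with two stable states, that can admit selected mislabeled points to the band. A few such points then cancel the pull of almost the whole sample.

Put
$$
\gamma=n^{-1/3},\qquad m=\lceil3\gamma n/\eta\rceil,\qquad M=\Big\lceil\frac{21}{\sigma C}+\frac{64\log n}{\sigma^2}\Big\rceil .
$$
Let $e_0,\dots,e_m$ be orthonormal. For each $j=1,\dots,m$, include:

- one point at $(e_0+e_j)/2$ with clean label $+1$, called lever $j$;
- $M$ points at $e_j$ with clean label $-1$;
- $M$ points at $e_j/4$ with clean label $+1$.

These are $o(n)$ points in total. Place all the others at $\gamma e_0$, with clean label $+1$. Evaluating (1) at the weight vector $e_0/\gamma$ gives $N_0\le n^{2/3}/C+4mM=o(n)$.

Let $Y_0$, $Y_j^-$, and $Y_j^+$ be the sums of the observed labels at $\gamma e_0$, $e_j$, and $e_j/4$. With probability tending to 1, all of the following hold:

- $Y_0\ge0$, and $|Y_j^\pm\mp\sigma M|\le\sigma M/4$ for every $j$;
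- at least $2\gamma n+1$ levers are flipped;
- all $t_i$ are at most $1.1$.

Choose a set $J$ of flipped levers with $\big||J|-2\gamma Y_0\big|\le1/2$. Consider the box of weight vectors
$$
|w_0|\le\tfrac12,\qquad w_j\in[-1.2,-0.9]\ \ (j\in J),\qquad w_j\in[3.9,4.5]\ \ (j\notin J).
$$
Throughout this box, the points at $\gamma e_0$ and the levers in $J$ are strictly inside the band. The other levers are strictly outside it. On the box, the objective therefore has the form
$$
\tfrac12w_0^2-Cw_0\big(\gamma Y_0-|J|/2\big)+\sum_{j=1}^m\phi_j(w_j).
$$
The optimal $w_0$ has absolute value at most $1/4$. For $j\in J$,
$$
\phi_j'(-1.2)=-1.2+\tfrac C2-\tfrac C4Y_j^+<0,\qquad
\phi_j'(-0.9)=-0.9+\tfrac C2-C\big(Y_j^-+\tfrac14Y_j^+\big)>0 .
$$
For $j\notin J$,
$$
\phi_j'(3.9)=3.9-\tfrac C4Y_j^+<0,\qquad \phi_j'(4.5)=4.5>0 .
$$
The minimum over the box is thus attained in its interior and is a local minimizer. All $n-o(n)$ points at $\gamma e_0$ are SVs.

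*Part (c).* Take $x_i=z_i=1$ for all $i$. The oracle has weight 1, so $N_0=1/C$.

A stationary weight satisfies $w=C\sum_i a_iy_i$. If $|w|<1$, then all $a_i=1$ and $w=(\sigma+o(1))Cn\to\infty$, a contradiction. Hence $|w|\ge1$ and $N\ge1/C\to\infty$.

The SVs are the points with the $N$ largest $t_i$, and all but at most one have $a_i=1$. The labels, listed in decreasing order of $t_i$, are iid with mean $\sigma$. By the strong law of large numbers, their first $N$ terms sum to $(\sigma+o(1))N$, uniformly over $N\ge1/C$. Thus $1\le|w|=C(\sigma+o(1))N$, as required. ∎
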